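# Continuity and differentiability results for pseudomonotone multivalued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multivalued maps $T$ with nonempty compact values on a convex subset of $\mathbb R^n$ for which $\sup\langle T(x),y-x\rangle\ge0$ implies $\sup\langle T(y),y-x\rangle\ge0$. Such maps may be nowhere single-valued, and no continuity or measurability is assumed. We prove that the cone of descent directions of $T$ is continuous outside countably many Lipschitz hypersurfaces, and that it satisfies an analogue of Mignot's differentiability theorem. At almost every point where the cone is nonempty, and along almost every boundary ray, its boundary has an expansion with respect to a displacement $h$ of the point. The remainder is $o(|h|)$ along the ray, $o(|h|^{2/3})$ in the other tangent directions and $o(|h|^{1/2})$ in the normal direction. Both fractional exponents are optimal. For weakly monotone and one-sided Lipschitz maps, the support function is pointwise Hölder continuous with the optimal exponent $2/3$ at almost every point and direction. The results on descent cones also apply, in the interior of the domain, to densely pseudomonotone maps which are upper semicontinuous along segments.

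*MSC:* 47H04; 47H05; 49J40; 26B05

*Keywords:* Stampacchia (Minty) variational inequalities; Dense pseudomonotonicity; Descent cones; One-sided Lipschitz maps; Mignot's theorem

## 1. Introduction and formulations

Let $C$ be a convex subset of $\mathbb R^n$, $n\ge2$, and let $T:C\to2^{\mathbb R^n}$ have nonempty compact values. Put $\sigma(x,d)=\sup\langle T(x),d\rangle$. For a convex set $K\subseteq C$ we consider the following Stampacchia and Minty type problems:

$$\text{(SVIP)}\qquad\text{Find }\bar x\in K\text{ such that }\sigma(\bar x,y-\bar x)\ge0\text{ for all }y\in K,$$

$$\text{(MVIP)}\qquad\text{Find }\bar x\in K\text{ such that }\sigma(y,y-\bar x)\ge0\text{ for all }y\in K.$$

They are the bilinear, one-variable cases of the problems treated by Lin, Yang, Ansari and Kassay in [12, Theorem 3.1]. That theorem, which extends a result of Luc [13], uses an upper semicontinuity assumption and the implication

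$$\sigma(x,y-x)\ge0\quad\Longrightarrow\quad\sigma(y,y-x)\ge0\tag{1.1}$$

for $y$ in a segment-dense set. Following [12], we call $T$ *pseudomonotone* if (1.1) holds for all $x,y\in C$. (Other authors call this weak pseudomonotonicity.) We call $T$ *sup-monotone* if

$$\sigma(y,y-x)\ge\sigma(x,y-x)\quad\text{for all }x,y\in C.\tag{1.2}$$

These are the weakly monotone maps of [7]. A map $F$ is one-sided Lipschitz with constant $\ell$ in the sense of [5] exactly when $\ell I-F$ is sup-monotone.

It is natural to ask how much regularity (1.1) and (1.2) already contain. For monotone operators the answer is classical. They are single-valued and continuous outside small sets (Zarantonello [17], Zajíček [16]), and differentiable almost everywhere (Mignot [14]; see also [1]). Aussel and Eberhard [3] studied single-directionality of quasimonotone operators. In these works the monotonicity condition is imposed on all selections, and it forces the values to collapse to points or rays.

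No collapse occurs under (1.1) or (1.2). Every constant set-valued map is sup-monotone, and the gradients of any finite family of differentiable pseudoconvex functions form a pseudomonotone map. We are not aware of a differentiability theorem for either class.

Condition (1.1) is preserved when $T$ is multiplied by an arbitrary positive function. The object to study is therefore the *descent cone*

$$D(x)=\{d\in\mathbb R^n:\sigma(x,d)<0\}.$$

It is open and convex, and does not contain $0$. A point $\bar x\in K$ solves (SVIP) exactly when $K-\bar x$ misses $D(\bar x)$, and (1.1) reads

$$y-x\in D(y)\quad\Longrightarrow\quad y-x\in D(x).\tag{1.3}$$

Our main result is Theorem 4.2. Let $T$ be pseudomonotone and $C$ open. Take almost any $x$ with $D(x)\ne\emptyset$ and almost any $d\in\partial D(x)$, with outer unit normal $\nu$. For $k,\eta$ orthogonal to $d$ and $\nu$, the depth of the boundary of $D(x+sd+k+\tau\nu)$ below $d+\eta$ equals

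$$Q(\eta)+\lambda s+o\big(|\eta|^2+|s|+|k|^{2/3}+|\tau|^{1/2}\big),$$

where $Q$ is a nonnegative quadratic form and $\lambda\ge0$. Neither fractional term can be improved. In particular, Mignot's theorem in its usual form is false for sup-monotone maps, and the correct exponent for them is $2/3$.

The exponent $2/3$ is the one known from hypoelliptic estimates for kinetic equations; see Bouchut [4]. Related differentiability theorems are due to Krylov [11] for convex-monotone functions, to Ambrosio and Magnani [2] on stratified groups, and to Vittone [15] for intrinsic Lipschitz graphs. The case $n=2$ follows readily from the blow-up theorem of Franchi, Serapioni and Serra Cassano [8], and we use it as a tool. For $n\ge3$ the difficulty is that the anisotropic neighbourhoods in the expansion are tilted by $\nu$, whose regularity is itself unknown. We overcome this by a three-point estimate for $\nu$.

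In Section 2 we collect the preliminaries and reduce dense pseudomonotonicity to pseudomonotonicity. In Section 3 we prove that $D$ is continuous outside countably many Lipschitz hypersurfaces. Section 4 contains the differentiability theorem and its corollaries. In Section 5 we show that the exponents are optimal. All results are finite-dimensional.

## 2. Preliminaries

Throughout, $T$ has nonempty compact values and $B(x,r)$ is an open ball.

**Definition 2.1** ([12,13]). A set $C_0\subseteq C$ is *segment-dense* if each point of $C$ is the limit of points of $C_0$ lying on one segment which ends at that point. The map $T$ is *densely pseudomonotone* if, for some such $C_0$, (1.1) holds for all $x\in C$ and $y\in C_0$.

**Lemma 2.1.** *If $T$ is densely pseudomonotone and upper semicontinuous along segments, then it is pseudomonotone on $\operatorname{int}C$.*

**Proof.** Fix $x\in C$, and let $y'\in C$ satisfy $y'-x\in D(y')$. Take $y_j\in C_0$ tending to $y'$ along a segment. For large $j$ we have $y_j-x\in D(y_j)$, and hence $y_j-x\in D(x)$. Thus $y'-x\in\overline{D(x)}$.

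Now let $y\in\operatorname{int}C$ and $y-x\in D(y)$. By upper semicontinuity, the preceding argument applies to $y'=y\pm te_i$ for small $t>0$ and all coordinate vectors $e_i$. Hence $y-x\in\operatorname{int}\overline{D(x)}=D(x)$. □

The conclusion can fail on the boundary; see [12, Example 3.2]. We shall use the following two theorems.

**Theorem 2.1** (Alexandrov; see [6]). *A finite convex function on $\mathbb R^m$ has a second order Taylor expansion at almost every point.*

**Theorem 2.2** ([8, Theorem 4.1 and Section 7]). *On $\mathbb R^3$, with coordinates $(s,t,v)$, let $X=\partial_s+v\partial_t$ and $Y=\partial_v$. Let $E$ be a measurable subset of an open set in which $X\chi_E$ and $Y\chi_E$ are Radon measures. Write $(X\chi_E,Y\chi_E)=(\nu_1,\nu_2)\mu$ with $\mu\ge0$ and $\nu_1^2+\nu_2^2=1$. Then, for $\mu$-almost every $(s_0,t_0,v_0)$, the sets*

$$\{(s,\tau,v):(s_0+\rho s,\ t_0+\rho v_0s+\rho^2\tau,\ v_0+\rho v)\in E\}$$

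*converge in $L^1_{\rm loc}$, as $\rho\to0$, to $\{\nu_1s+\nu_2v\ge0\}$, where $\nu_1,\nu_2$ are evaluated at $(s_0,t_0,v_0)$.*

This is the blow-up theorem in the first Heisenberg group, written in polarized coordinates.

**Definition 2.2.** Let $m\ge0$ and let $U\subseteq\mathbb R\times\mathbb R^m\times\mathbb R$ be open and convex. A function $w:U\times\mathbb R^m\to\mathbb R$ is *admissible* if each $w(x,\cdot)$ is convex and

$$v\le w(x,\xi)\quad\Longrightarrow\quad v\le w\big(x+\theta(1,\xi,v),\xi\big)\tag{2.1}$$

whenever $\theta>0$ and both points lie in $U$.

**Lemma 2.2.** *Let $w_j$ be admissible on $U_j$, where every compact set lies in $U_j$ for large $j$. Let $W$ be continuous on $\mathbb R^{m+2}\times\mathbb R^m$. Suppose that for each $P$ in a dense subset of $\mathbb R^{m+2}$ there are $P_j\to P$ with $w_j(P_j,\cdot)\to W(P,\cdot)$ locally uniformly. Then $w_j\to W$ locally uniformly.*

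**Proof.** Let $x_j\to x$, $\zeta\in\mathbb R^m$ and $0<\varepsilon<1$. The points $P=x+\theta(1,\zeta',v)$ with

$$\theta>0,\qquad|\zeta'-\zeta|<\varepsilon,\qquad W(P,\zeta')<v<W(x,\zeta)+\varepsilon$$

form a nonempty open set. Choose such a $P$ in the dense subset, and write $P_j-x_j=\theta_j(1,\zeta_j,v_j)$. Then $(\theta_j,\zeta_j,v_j)\to(\theta,\zeta',v)$. For large $j$ we have $w_j(P_j,\zeta_j)<v_j$, so (2.1) gives

$$w_j(x_j,\zeta_j)<W(x,\zeta)+\varepsilon,\qquad|\zeta_j-\zeta|<\varepsilon.$$

Taking instead $\theta<0$ and $W(x,\zeta)-\varepsilon<v<W(P,\zeta')$, we obtain for large $j$ points $\zeta_j'$ with

$$w_j(x_j,\zeta_j')>W(x,\zeta)-\varepsilon,\qquad|\zeta_j'-\zeta|<\varepsilon.$$

Apply the first estimate at the vertices of a large simplex and the second at $0$. It follows that on any given ball the convex functions $w_j(x_j,\cdot)$ are eventually uniformly bounded, and hence equi-Lipschitz. Since $\varepsilon$ is arbitrary, $w_j(x_j,\eta_j)\to W(x,\zeta)$ whenever $\eta_j\to\zeta$. This is the assertion. □

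**Lemma 2.3.** *Let $m=0$ and let $f:U\to\mathbb R$ be bounded, Borel and admissible. For almost every $x\in U$ there is $\lambda\ge0$ such that*

$$f\big(x+(s,sf(x)+\tau)\big)=f(x)+\lambda s+o(|s|+|\tau|^{1/2}).$$

**Proof.** Let $E=\{(x,v):v\le f(x)\}$. By (2.1), $\chi_E$ is nondecreasing along the flow of the divergence-free field $X$. Thus $X\chi_E$ is a nonnegative measure. Also, $-Y\chi_E$ is the image of Lebesgue measure under $x\mapsto(x,f(x))$.

Consequently, for almost every $x$, Theorem 2.2 applies at $(x,f(x))$ with $\nu_1\ge0$ and $\nu_2<0$. Put $\lambda=-\nu_1/\nu_2$. The rescaled sets are the hypographs of the admissible functions

$$f_\rho(s,\tau)=\rho^{-1}\big[f\big(x+(\rho s,\rho sf(x)+\rho^2\tau)\big)-f(x)\big].$$

Hence $f_\rho\to\lambda s$ locally in measure. By Lemma 2.2 the convergence is locally uniform. □

## 3. Continuity of the descent cones

We measure the distance between two descent cones by

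$$\Delta(x,y)=\max_{|d|\le1}|\delta(x,d)-\delta(y,d)|,\qquad\text{where }\delta(x,d)=\operatorname{dist}\big(d,\mathbb R^n\setminus D(x)\big).$$

This definition allows the cones to be empty.

**Theorem 3.1.** *Let $T$ be pseudomonotone on $C$. Then the following assertions hold.*

(i) *Outside a set $N$ covered by countably many Lipschitz hypersurfaces, $\Delta(x,y)\to0$ as $y\to x$ in $C$.*

(ii) *For $R,h>0$ and $0<a\le1$, the set of $x\in C\cap B(0,R)$ such that $\Delta(x,y)>a$ for some $y\in C$ with $|y-x|\le h$ has outer measure at most $c_nR^{n-1}ha^{-n}$.*

(iii) *For almost every $x\in C$ and every $\gamma<1/n$, we have $\Delta(x,y)=O(|y-x|^\gamma)$ as $y\to x$.*

**Proof.** Fix an $(a/12)$-net of the unit sphere with at most $c_na^{1-n}$ elements. Let $\mathcal B_a$ be the family of balls of radius $\rho=a/12$ centred at these elements.

(a) We first show that if $\Delta(x,y)>a$, then some $B\in\mathcal B_a$ lies in one of $D(x),D(y)$ and misses the other.

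Say $\delta(y,d)>\delta(x,d)+a$ with $|d|\le1$. Let $d'$ be a point outside $D(x)$ nearest to $d$. Then $|d'|\le2$ and $B(d',a)\subseteq D(y)$. By separation, a half of this ball misses $D(x)$. That half contains a ball of radius $a/2$ whose centre is nonzero and has norm at most $3$. Rescaling gives a ball of radius $a/6$ centred on the unit sphere, which contains a member of $\mathcal B_a$.

(b) For $B=B(b,\rho)\in\mathcal B_a$, let $P_B$ and $R_B$ be the closures of

$$\{x\in C:B\subseteq D(x)\}\qquad\text{and}\qquad\{x\in C:B\cap D(x)=\emptyset\},$$

respectively. By (1.3), the set $P_B-R_B$ misses the open cone generated by $B$.

If two points of $P_B\cap R_B$ differ by $tb+k$ with $k\perp b$, it follows that $|t|\le|k|/\rho$. So $P_B\cap R_B$ lies in a Lipschitz graph over $b^\perp$, as in the classical argument for monotone operators (cf. [16]). By (a), every discontinuity point belongs to $P_B\cap R_B$ for some $B\in\mathcal B_{1/i}$ and some $i\in\mathbb N$. This proves (i).

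(c) Let $E_B$ be the closed set of points within distance $h$ of both $P_B$ and $R_B$. If $x$ and $x+tb$ belong to $E_B$, then $|t|\le2h/\rho$ by (b). By Fubini's theorem, $E_B\cap B(0,R)$ has measure at most $c_nR^{n-1}h/a$. Summing over $\mathcal B_a$ and using (a), we obtain (ii).

For (iii), take $h=2^{-j}$ and $a=h^\gamma$, and apply the Borel–Cantelli lemma. □

**Corollary 3.1.** *Let $T$ be pseudomonotone on $C$, and let $N$ be as above. For every convex $K\subseteq C$, the problems (SVIP) and (MVIP) have the same solutions in $K\setminus N$.*

**Proof.** By (1.1), each solution of (SVIP) solves (MVIP). Suppose that $x\in K\setminus N$ and that $d=y-x\in D(x)$ for some $y\in K$. By continuity, $d\in D(x+td)$ for small $t>0$. Hence $x$ does not solve (MVIP). □

## 4. Differentiability of the descent cones

We first prove the main result in coordinates. For $z=(x,\xi)$ we write $w_z=w(x,\xi)$.

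**Theorem 4.1.** *Let $w$ be admissible on $U\times\mathbb R^m$. Assume that the following conditions hold:*

(i) *For some $L$ and all $x\in U$, the function $w(x,\cdot)$ is $L$-Lipschitz and $|w(x,0)|\le L$.*

(ii) *There is a null set $N$ such that every $w(\cdot,\xi)$ is continuous at each point of $U\setminus N$.*

*Then for almost every $z=(x,\xi)$ there are $p_z\in\mathbb R^m$, $\lambda_z\ge0$ and a nonnegative quadratic form $Q_z$ such that*

$$\begin{aligned}&w\big(x+(s,\ s\xi+k,\ sw_z+\langle p_z,k\rangle+\tau),\ \xi+\eta\big)\\&\qquad=w_z+\langle p_z,\eta\rangle+Q_z(\eta)+\lambda_zs+o\big(|\eta|^2+|s|+|k|^{2/3}+|\tau|^{1/2}\big).\end{aligned}\tag{4.1}$$

**Proof.** The proof has six parts.

(a) *Reduction to a Borel function.* Let $w^*(\cdot,\xi)$ be the upper semicontinuous envelope of $w(\cdot,\xi)$. The function $w^*$ is Borel, is convex in $\xi$, satisfies (i), and equals $w$ for $x\notin N$.

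It also satisfies (2.1). Indeed, if $v\le w^*(x,\xi)$, choose $x_j\to x$ and $v_j\to v$ with $v_j\le w(x_j,\xi)$. Then apply (2.1) to $w$ and pass to the limit. Until the last paragraph of the proof we write $w$ for $w^*$.

(b) *Two partial expansions.* For $z=(x,\xi)$ put

$$\Sigma_z(s,\tau)=x+(s,\ s\xi,\ sw_z+\tau).$$

We call this plane the *sheet* of $z$. For fixed $\xi$ the sheets are parallel, and on each of them $w(\cdot,\xi)$ satisfies the hypotheses of Lemma 2.3. By Theorem 2.1, Lemma 2.3 and Fubini's theorem, for almost every $z$ we have

$$w(x,\xi+\eta)=w_z+\langle p_z,\eta\rangle+Q_z(\eta)+o(|\eta|^2),\tag{4.2}$$

$$w(\Sigma_z(s,\tau),\xi)=w_z+\lambda_zs+o(|s|+|\tau|^{1/2}).\tag{4.3}$$

The coefficients are limits of Borel difference quotients. The suprema of the remainders over small parameter ranges are Lebesgue measurable, because projections of Borel sets are measurable. This justifies the use of Fubini's theorem above and of Egorov's theorem below.

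If $m=0$, then (4.3) gives the assertion, also for the original function by Lemma 2.2. Assume from now on that $m\ge1$.

Restrict $z$ to a bounded open set. By the theorems of Lusin and Egorov, we may discard a set of arbitrarily small measure and retain a compact set $G_0\subseteq(U\setminus N)\times\mathbb R^m$ with two properties:

- $w_z,p_z,Q_z,\lambda_z$ are continuous on $G_0$;
- (4.2) and (4.3) hold uniformly on $G_0$.

(c) *Sets of uniform density.* For a compact set $G\subseteq G_0$, define

$$\alpha_G(z,\rho)=\rho^{-m}\big|\{\eta:|\eta|<\rho,\ (x,\xi+\eta)\notin G\}\big|,$$

$$\beta_G(z,\rho)=\rho^{-3}\big|\{(s,\tau):|s|<\rho,\ |\tau|<\rho^2,\ (\Sigma_z(s,\tau),\xi)\notin G\}\big|.$$

Both tend to $0$ as $\rho\to0$, for almost every $z\in G$. For $\alpha_G$ this is Lebesgue's density theorem.

For $\beta_G$, fix $\xi$ and one sheet, and consider the cells

$$C_z(\rho)=\{\Sigma_z(s,\tau):|s|<\rho,\ |\tau|<\rho^2\},\qquad z\in G_0,$$

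in this sheet. They have area $4\rho^3$ in the coordinates $(s,\tau)$. By (4.3), for small $\rho$ the function $w(\cdot,\xi)$ differs from $w_z$ by $O(\rho)$ on $C_z(\rho)$. If $C_{z'}(\rho')$ meets $C_z(\rho)$ and $\rho'\le2\rho$, then $|w_z-w_{z'}|=O(\rho)$. Consequently $C_{z'}(\rho')\subseteq C_z(c\rho)$ for a fixed $c$. Vitali's covering argument therefore applies to these cells.

Let $\Gamma$ be the trace of $G$ on the sheet. Choose a relatively open set $O\supseteq\Gamma$ with $|O\setminus\Gamma|<\varepsilon$. Each point of $\Gamma$ at which $\limsup_{\rho\to0}\beta_G>a$ is the centre of an arbitrarily small cell $C_z(\rho)\subseteq O$ with $|C_z(\rho)\setminus\Gamma|>a\rho^3$. Passing to a disjoint subfamily shows that these points have outer measure at most $4c^3\varepsilon/a$. Letting $\varepsilon\to0$ proves the claim.

By Egorov's theorem, applied to dyadic $\rho$, we can now choose compact sets

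$$G_0\supseteq G_1\supseteq G_2\supseteq G_3\supseteq G_4$$

with $|G_0\setminus G_4|$ arbitrarily small, such that $\alpha_{G_i}$ and $\beta_{G_i}$ tend to $0$ uniformly on $G_{i+1}$. It suffices to prove (4.1) at the points of $G_4$.

We shall use the following *normalization at* $z_0=(x_0,\xi_0)\in G_0$. Give the point

$$x_0+(s,\ s\xi_0+k,\ sw_{z_0}+\langle p_{z_0},k\rangle+\tau)$$

the new coordinates $(s,k,\tau)$. Use $\eta=\xi-\xi_0$ as the second variable, and subtract $w_{z_0}+\langle p_{z_0},\eta\rangle$ from $w$. This preserves admissibility, the parametrizations of all sheets, the coefficients $Q_z,\lambda_z$, and all differences $p_z-p_{z'}$. Afterwards $z_0=(0,0)$, $w_{z_0}=0$ and $p_{z_0}=0$.

(d) *A three-point estimate.* Fix $A\ge1$. Let $z_0=(x_0,\xi)$ and $z_i=(\Sigma_{z_0}(s_i,\tau_i),\xi)$, $i=1,2$, belong to $G_2$. Assume that

$$|s_1|=r^2>0,\qquad\tfrac32\le s_2/s_1\le3,\qquad|\tau_i|\le Ar^4.$$

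Put $q_i=p_{z_i}-p_{z_0}$ and $M=r+|q_1|+|q_2|$. We claim that

$$\Big|q_1-\frac{s_1}{s_2}q_2\Big|=o(M)\quad\text{as }r\to0,\tag{4.4}$$

uniformly over such triples. All estimates in this part are uniform in the same sense. Note that $M$ is bounded, since $|p_z|\le L$ before normalization.

Normalize at $z_0$. Write $\lambda=\lambda_{z_0}$, $Q=Q_{z_0}$, $s_0=\tau_0=0$, $q_0=0$ and $x_i=(s_i,0,\tau_i)$. By (4.3) at $z_0$ and (4.2) at $z_i$,

$$w(x_i,\eta)=\lambda s_i+\langle q_i,\eta\rangle+Q(\eta)+o(r^2),\qquad|\eta|\le16r,\quad i=0,1,2.\tag{4.5}$$

Let $e$ be any unit vector. Choose independently and uniformly

$$\eta_1\in B(re,r/4),\qquad S\in[4r^2,5r^2],\qquad\tau\in[-r^4,r^4],$$

and put

$$k=(S-s_1)\eta_1,\qquad\eta_i=\frac{k}{S-s_i},\qquad Z=\Sigma_{(x_1,\eta_1)}(S-s_1,\tau).$$

We have $r^2\le S-s_i\le8r^2$. For fixed $S$, each $\eta_i$ is thus a multiple of $\eta_1$ by a factor in $[1/8,8]$. Since $z_i\in G_2$, all three points $(x_i,\eta_i)$ belong to $G_1$ with probability $1-o(1)$. For each $\eta_1$ with $(x_1,\eta_1)\in G_1$, the probability that $(Z,\eta_1)\notin G_0$ is $o(1)$. For small $r$ we can therefore fix a choice with

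$$(x_i,\eta_i)\in G_1\quad(i=0,1,2),\qquad(Z,\eta_1)\in G_0.$$

The first two coordinates of $Z$ are $(S,k)$. Hence $Z$ lies on the sheet of each $(x_i,\eta_i)$, say $Z=\Sigma_{(x_i,\eta_i)}(S-s_i,\tau_i')$. By (4.5), $w(x_i,\eta_i)=O(rM)$. It follows that $\tau_i'=O(r^3M)$, and so $|\tau_i'|^{1/2}=O(rM)$. Now (4.3) at $(x_i,\eta_i)$, the continuity of $\lambda_z$, and (4.5) give

$$w(Z,\eta_i)=\lambda S+\langle q_i,\eta_i\rangle+Q(\eta_i)+o(rM).$$

On the other hand, apply (4.2) at $(Z,\eta_1)$ and use the continuity of $Q_z$. On $|\eta|\le16r$, the function $w(Z,\eta)-Q(\eta)$ differs by $o(r^2)$ from an affine function of $\eta$. Thus there are $c\in\mathbb R$ and $b\in\mathbb R^m$, independent of $i$, such that

$$\langle q_i,\eta_i\rangle=c+\langle b,\eta_i\rangle+o(rM).$$

Multiplication by $S-s_i$ yields

$$\langle q_i,k\rangle=c(S-s_i)+\langle b,k\rangle+o(r^3M),\qquad i=0,1,2.$$

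Up to the error, the right-hand side is affine in $s_i$. Since $q_0=0$ and $s_0=0$, we obtain

$$\Big\langle q_1-\frac{s_1}{s_2}q_2,\ k\Big\rangle=o(r^3M).$$

If $q_1-(s_1/s_2)q_2\ne0$, take $e$ in its direction. As $\langle e,k\rangle\ge3r^3/4$, (4.4) follows.

(e) *Variation of $p$ along a sheet.* Fix $A\ge1$. We claim that

$$|p_{z'}-p_z|=o(|s|^{1/2})\quad\text{as }s\to0,\tag{4.6}$$

uniformly for $z=(x,\xi)\in G_3$ and $z'=(\Sigma_z(s,\tau),\xi)\in G_2$ with $s\neq0$ and $|\tau|\le As^2$.

Let $0<\varepsilon\le1/50$, and choose a small $\rho_1>0$ depending on $\varepsilon$ and $A$. For $|s|\le\rho_1/4$, let $J$ be the largest integer with $2^{J+1}|s|\le\rho_1$. Put $z^0=z'$ and $s^0=s$. Since $z\in G_3$, for $1\le j\le J$ there are points $z^j=(\Sigma_z(s^j,\tau^j),\xi)\in G_2$ with

$$2^j\le s^j/s\le\tfrac54\,2^j,\qquad|\tau^j|\le|s^j|^2.$$

Part (d), with $9A$ in place of $A$, applies to each triple $z,z^j,z^{j+1}$. If $\rho_1$ is small enough, the left-hand side of (4.4) is at most $\varepsilon M$ for all these triples.

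Put $a_j=|p_{z^j}-p_z|/|s^j|^{1/2}$ and $\kappa=s^{j+1}/s^j\in[3/2,3]$. We get

$$(1-\varepsilon)a_j\le(\kappa^{-1/2}+\varepsilon\kappa^{1/2})a_{j+1}+\varepsilon,$$

and therefore $a_j\le0.9\,a_{j+1}+2\varepsilon$. Moreover $a_J\le4L\rho_1^{-1/2}$. Hence

$$a_0\le20\varepsilon+4L\rho_1^{-1/2}(0.9)^J.$$

Since $J\to\infty$ as $s\to0$, this proves (4.6).

(f) *The blow-up.* Fix $z_0\in G_4$, normalize at $z_0$, and write $\lambda=\lambda_{z_0}$, $Q=Q_{z_0}$. The functions

$$w_r\big((s,k,\tau),\eta\big)=r^{-2}w\big((r^2s,r^3k,r^4\tau),r\eta\big)$$

are admissible. Fix $P=(S,k,\tau)$ with $S\ne0$.

Since $z_0\in G_4$, there are $\eta_r\to k/S$ with $z'=(0,r\eta_r)\in G_3$. By (4.2), $r^{-2}w_{z'}\to Q(k/S)$. By the uniform density of $G_2$ at the points of $G_3$, there are $(S_r,\tau_r)\to(S,\ \tau-SQ(k/S))$ such that

$$z''=(x'',r\eta_r)\in G_2,\qquad\text{where }x''=\Sigma_{z'}(r^2S_r,r^4\tau_r).$$

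In the rescaled coordinates, $x''$ is a point $P_r$ which tends to $P$. By (4.3) and (4.6),

$$w_{z''}-w_{z'}=\lambda r^2S+o(r^2),\qquad p_{z''}-p_{z'}=o(r).$$

Subtract the expansions (4.2) at $z''$ and $z'$, and then use (4.2) at $z_0$. Locally uniformly in $\eta$, this gives

$$w(x'',r\eta)=w(0,r\eta)+\lambda r^2S+o(r^2)=r^2\big(Q(\eta)+\lambda S\big)+o(r^2).$$

Thus $w_r(P_r,\cdot)\to Q+\lambda S$ locally uniformly.

The base point and the points $x''$ lie outside $N$, where the original function agrees with its envelope. So this convergence also holds for the rescalings of the original function. By Lemma 2.2, those rescalings converge locally uniformly to $Q(\eta)+\lambda s$. Taking $r=|\eta|+|s|^{1/2}+|k|^{1/3}+|\tau|^{1/4}$, we obtain (4.1). □

We now state the main result.

**Theorem 4.2.** *Let $C\subseteq\mathbb R^n$ be open and convex, and let $T$ be pseudomonotone on $C$. For almost every $x$ with $D(x)\ne\emptyset$, and for $\mathcal H^{n-1}$-almost every $d\in\partial D(x)$, the cone $D(x)$ has a unique outer unit normal $\nu$ at $d$, and the following holds. Put*

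$$g(h,\eta)=\inf\{\theta\in\mathbb R:d+\eta-\theta\nu\in D(x+h)\}.$$

*There are $\lambda\ge0$ and a nonnegative quadratic form $Q$ on $E=\{d,\nu\}^\perp$ such that, for $k,\eta\in E$ and $(s,k,\tau,\eta)\to0$,*

$$g(sd+k+\tau\nu,\eta)=Q(\eta)+\lambda s+o\big(|\eta|^2+|s|+|k|^{2/3}+|\tau|^{1/2}\big).\tag{4.7}$$

**Proof.** Let $N$ be the null set of Theorem 3.1. Each $x\notin N$ with $D(x)\ne\emptyset$ lies in a ball $U\subseteq C$ on which all the cones $D(y)$ contain a common ball. Countably many such $U$ suffice, so we fix one of them. After a rotation, the common ball is $B(e_n,1/L)$.

Every $a=(a',a_n)\in T(y)$, $y\in U$, then satisfies $a_n<0$ and $|a'|\le L|a_n|$. Hence

$$D(y)=\{(e,v):v>W(y,e)\},\qquad W(y,e)=\max_{a\in T(y)}\frac{\langle a',e\rangle}{|a_n|},$$

where $W(y,\cdot)$ is sublinear and $L$-Lipschitz on $\mathbb R^{n-1}$.

If $|e|=1$ and $W(y,e)>W(x,e)$, compare $\delta(x,\cdot)$ and $\delta(y,\cdot)$ at the vector $(e,W(y,e))$. This gives

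$$|W(y,e)-W(x,e)|\le(1+L^2)\Delta(x,y),\qquad|e|=1.\tag{4.8}$$

By (1.1) and (4.8), the function $w(y,\xi)=W(y,(1,\xi))$ satisfies the hypotheses of Theorem 4.1 with $m=n-2$.

The boundary of $D(x)$ is the graph of $W(x,\cdot)$. By homogeneity, and by reflection of the first coordinate, it suffices to prove (4.7) for $d=(1,\xi,w_z)$, where $z=(x,\xi)$ satisfies (4.1).

For $h=(h_1,h',h_n)$, put

$$\pi h=h'-h_1\xi,\qquad\Lambda h=h_n-h_1w_z-\langle p_z,\pi h\rangle.$$

The function $W(x,\cdot)$ is differentiable at $(1,\xi)$. Thus the normal $\nu$ is unique, and $\Lambda=-c\langle\nu,\cdot\rangle$ for some $c>0$. The increments $s,k,\tau$ of (4.1) are $h_1,\pi h,\Lambda h$.

Now let $h=sd+k+\tau\nu$ with $k\in E$, let $\eta\in E$, and put $\rho=|\eta|^2+|s|+|k|^{2/3}+|\tau|^{1/2}$. Then

$$h_1=s+O(|k|+|\tau|),\qquad\pi h=O(|k|+|\tau|),\qquad\Lambda h=-c\tau.$$

If $\theta=O(\rho)$, the vector $d+\eta-\theta\nu$ is a positive multiple of $(1,\xi+\zeta,v)$, where

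$$\zeta=\pi\eta+o(\rho^{1/2}),\qquad v-w_z-\langle p_z,\zeta\rangle=c\theta+o(\rho).$$

By (4.1),

$$v-w(x+h,\xi+\zeta)=c\theta-Q_z(\pi\eta)-\lambda_zs+o(\rho).$$

Put $Q(\eta)=Q_z(\pi\eta)/c$ and $\lambda=\lambda_z/c$. For any $\varepsilon>0$ and all small $\rho>0$, the vector $d+\eta-\theta\nu$ lies in $D(x+h)$ when $\theta=Q(\eta)+\lambda s+\varepsilon\rho$. It does not when $\theta=Q(\eta)+\lambda s-\varepsilon\rho$. Since $D(x+h)$ is convex, $g(h,\eta)$ lies between these two values. □

Combining these results with Lemma 2.1, we obtain the following statement for the maps considered in [12].

**Corollary 4.1.** *Let $T$ be densely pseudomonotone and upper semicontinuous along segments on a convex set $C\subseteq\mathbb R^n$. Then the conclusions of Theorems 3.1 and 4.2 hold on $\operatorname{int}C$.*

Under (1.2) we obtain an expansion of the support function itself.

**Corollary 4.2.** *Let $C\subseteq\mathbb R^n$ be open and convex, and let $T$ be sup-monotone on $C$. For almost every $(x,d)\in C\times\mathbb R^n$ there are $p\in\mathbb R^n$, $\lambda\ge0$ and a nonnegative quadratic form $Q$ such that, for $k\perp d$ and $\eta\in\mathbb R^n$,*

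$$\sigma(x+sd+k,d+\eta)=\sigma(x,d)+\langle p,\eta\rangle+Q(\eta)+\lambda s+o\big(|\eta|^2+|s|+|k|^{2/3}\big).\tag{4.9}$$

*In particular, $\sigma(y,d)-\sigma(x,d)=o(|y-x|^{2/3})$. Moreover, at almost every $x$ the map $\operatorname{co}T$ is pointwise Hölder continuous in the Hausdorff metric with every exponent less than $1/(n+1)$.*

**Proof.** We first check local boundedness. Take points $u=x\pm\rho e_i$ in $C$, and let $|y-x|\le\rho/(2\sqrt n)$. For $a\in T(y)$, one of these $u$ satisfies

$$\frac{\rho|a|}{2\sqrt n}\le\langle a,u-y\rangle\le\sigma(u,u-y).$$

The right-hand side is bounded independently of $y$.

The map $\widehat T(x,t)=T(x)\times\{-1\}$ is pseudomonotone on $C\times\mathbb R$. Its descent cone is $\{(d,v):v>\sigma(x,d)\}$. Theorem 3.1(iii) and (4.8) give the last assertion.

Theorem 4.1 applies locally to $w((x,t),\xi)=\sigma(x,(1,\xi))$, which does not depend on $t$. Let $d=(1,\xi)$, and write $\eta=\eta_1d+(0,\zeta)$. By homogeneity,

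$$\sigma(y,d+\eta)=(1+\eta_1)\,w\big((y,t),\ \xi+\zeta/(1+\eta_1)\big).$$

Substituting (4.1) yields (4.9). Scaling and reflection give almost every $d$. □

**Remark 4.1.** Let $F$ be one-sided Lipschitz with nonempty compact values. Applying Corollary 4.2 to $\ell I-F$ shows that its conclusions also hold for $F$, except that $\lambda$ may be negative.

## 5. Optimality of the exponents

Both examples are lacunary series of Weierstrass type. For related examples in the Heisenberg group, see Kirchheim and Serra Cassano [10]. Below, $\omega$ is a nondecreasing function, positive for positive arguments.

**Example 5.1.** Let $n\ge2$ and $\omega(\rho)=o(\rho^{2/3})$. We construct a continuous sup-monotone map $T$ on $\mathbb R^n$, with compact convex values, which has the following properties.

(i) For almost every unit vector $d$, every $x$ and every $c>0$,

$$\limsup_{y\to x}\frac{|\sigma(y,d)-\sigma(x,d)|}{\omega(c|y-x|)}=\infty.$$

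(ii) At almost every $x$, the map $T$ is not pointwise Hölder continuous in the Hausdorff metric with any exponent greater than $2/(n+2)$.

Fix a smooth function $\varphi:\mathbb R^n\to[0,1]$ which is supported in $B(0,1/2)$ and equals $1$ on $B(0,1/4)$. Let $r_j\le2^{-j^2}$ be numbers, chosen below, with $\kappa_j=jr_j^{n-1}\le1/4$. Take smooth $1$-periodic functions $S_j:\mathbb R\to[0,1]$ with

$$S_j(0)=0,\qquad S_j(\kappa_j)=1,\qquad S_j'\ge-2.$$

Let $\{d_{jl}\}_l$ be a maximal $r_j$-separated subset of the unit sphere. Choose unit vectors $b_{jl}$ with $\langle b_{jl},d_{jl}\rangle=r_j$. For $|d|=1$ and phases $\vartheta_{jl}\in[0,1]$, put

$$\psi_j(x,d)=r_j^2\sum_l\varphi\Big(\frac{d-d_{jl}}{r_j}\Big)\,S_j\Big(\frac{\langle x,b_{jl}\rangle}{r_j^3}+\vartheta_{jl}\Big),$$

and extend $\psi_j$ to be positively homogeneous in $d$.

At most one summand is nonzero for each $d$, and for that summand $r_j/2\le\langle b_{jl},d\rangle\le3r_j/2$. On the unit sphere we therefore have $\langle\nabla_x\psi_j,d\rangle\ge-3$. The second derivatives of $\psi_j$ in $d$ are bounded there independently of $j$ and $x$. Hence, for a small $\varepsilon>0$, the function

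$$\sigma(x,d)=\langle x,d\rangle+|d|+\varepsilon\sum_{j\ge1}2^{-j}\psi_j(x,d)$$

is sublinear in $d$ and nondecreasing along $x+td$. It is the support function of a continuous sup-monotone map $T$.

Choose the $r_j$ recursively so small that $\omega(jr_j^3)\le2^{-j}r_j^2/j$, and that the following holds. For $|d|=1$, on every closed ball of radius $r_j^3$, the sum of all terms of $\sigma$ other than the one containing $\psi_j$ oscillates by at most $\varepsilon2^{-j-1}r_j^2$. This is possible independently of the phases, because the earlier terms are Lipschitz in $x$ and $0\le\psi_i\le r_i^2$.

The caps $\{d:|d-d_{jl}|<r_j/4\}$ fill a fixed proportion of every cap of radius at least $3r_j$. By the density theorem, almost every $d$ lies in one of them for infinitely many $j$. For such $j$, the function $\psi_j(\cdot,d)$ oscillates by $r_j^2$ on the segment $x+[0,r_j^3]b_{jl}$. So $\sigma(\cdot,d)$ oscillates there by at least $\varepsilon2^{-j-1}r_j^2$. This proves (i).

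For (ii), choose the phases independently and uniformly. There are at least $c_nr_j^{1-n}$ indices $l$. For fixed $x$, the probability that

$$r_j^{-3}\langle x,b_{jl}\rangle+\vartheta_{jl}\notin[-\kappa_j,0]+\mathbb Z\quad\text{for all }l$$

is at most $e^{-c_nj}$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the phases so that, for almost every $x$, this happens only finitely often.

For such $x$ and all large $j$, some $\sigma(\cdot,d_{jl})$ oscillates by at least $\varepsilon2^{-j-1}r_j^2$ within distance $2\kappa_jr_j^3=2jr_j^{n+2}$ of $x$. Since $r_j\le2^{-j^2}$, (ii) follows.

**Example 5.2.** Let $\omega(\rho)=o(\rho^{1/2})$ and $c_j=2^{-j-1}$. For a rapidly decreasing sequence $r_j$, put

$$u(s,\alpha)=\alpha+s^2+\sum_{j\ge1}c_jr_j^2\sin\Big(\frac s{r_j}+\frac\alpha{r_j^2}\Big).$$

Then $1/2\le u_\alpha\le3/2$ and $u_{ss}\ge3/2$. The convex curves $t=u(s,\alpha)$ thus partition the plane. Define a continuous map $T=(f,-1)$ by $f(s,u(s,\alpha))=u_s(s,\alpha)$.

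This map is pseudomonotone. Indeed, if $\langle T(x),y-x\rangle\ge0$, then $y$ lies on or below the tangent at $x$ to the curve through $x$, and hence on or below that curve. So $x$ lies on or above the curve through $y$, and hence on or above its tangent at $y$. This means that $\langle T(y),y-x\rangle\ge0$.

At any point, a suitable change of $\alpha$ by at most $2\pi r_j^2$ changes the $j$th term of the series for $u_s$ by at least $c_jr_j$. It changes $t$ by at most $3\pi r_j^2$. Choose the $r_j$ so that the other terms change by at most $c_jr_j/2$ in total, and so that $\omega(jr_j^2)\le c_jr_j/j$. Then, at every point and for every $c>0$,

$$\limsup_{\tau\to0}\frac{|f(s,t+\tau)-f(s,t)|}{\omega(c|\tau|)}=\infty.$$

We can now draw the conclusions.

**Theorem 5.1.** (i) *Let $n\ge3$ and $\omega(\rho)=o(\rho^{2/3})$. The remainder in Theorem 4.2 cannot be replaced by $O(|\eta|^2+|s|+\omega(|k|)+|\tau|^{1/2})$. For $n\ge2$, the remainder in (4.9) cannot be replaced by $O(|\eta|^2+|s|+\omega(|k|))$.*

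(ii) *Let $n\ge2$ and $\omega(\rho)=o(\rho^{1/2})$. The remainder in Theorem 4.2 cannot be replaced by $O(|\eta|^2+|s|+|k|^{2/3}+\omega(|\tau|))$.*

*In each case there is a continuous map for which the stronger estimate fails at almost every point and direction.*

**Proof.** (i) We may assume that $\omega(\rho)\ge\rho$. The statement on (4.9) is then Example 5.1(i).

For Theorem 4.2, apply that example in dimension $n-1$ and form $\widehat T(x,t)=T(x)\times\{-1\}$. Consider the boundary direction $(d,\sigma(x,d))$, and let $p=\nabla_d\sigma(x,d)$. The displacement $\hat h=(h,\langle p,h\rangle)$ has no normal component. The stronger estimate would thus give $g(\hat h,0)=O(\omega(c|h|))$ for some $c$.

The vector $(d,\sigma(x,d))-g(\hat h,0)\nu$ lies on the graph of the Lipschitz function $\sigma(x+h,\cdot)$. Hence $\sigma(x+h,d)-\sigma(x,d)=O(|g(\hat h,0)|)$, which contradicts Example 5.1(i).

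(ii) We may assume that $\omega(\rho)\ge\rho^{2/3}$. Extend the map of Example 5.2 to $\mathbb R^n$ by adding zero components and dummy variables. For a boundary direction $d$ with $d_1\ne0$ and small $h$, we have

$$d_1\big(f(x+h)-f(x)\big)=\langle T(x+h),d\rangle=g(h,0)\,\langle T(x+h),\nu\rangle.$$

The stronger estimate would give $f(x+h)-f(x)=O(\omega(c|h|))$ for some $c$, contrary to Example 5.2. □

**Remark 5.1.** The exponents in Theorem 4.2 do not depend on the dimension, but an exponent valid uniformly over all directions must. By (4.8) and the two examples, the bound $1/n$ in Theorem 3.1(iii) is optimal for $n=2$, and for $n\ge3$ it cannot be raised above $2/(n+1)$. We have not determined its optimal value for $n\ge3$.

**Remark 5.2.** Lemma 2.1 belongs to a line of results which pass from generalized monotonicity on a dense set to the same property on a larger set; see Luc [13] and László and Viorel [9]. It serves here only to connect Theorem 4.2 with the hypotheses of [12].
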